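# Semi-Dual Estimation over Smoothness Balls: Exact Slow Rates for Balanced and Unbalanced Transport in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimator of a quadratic transport potential that minimizes the empirical semi-dual over a ball of strongly convex functions with $s$ bounded derivatives. Here $s\ge3$ is an integer, the source is uniform on a cube of dimension $d\ge 2s$, and the problem is either balanced or has a smooth penalty such as KL. For $d>2s$, Vacher and Vialard bounded its squared error by $n^{-s/d}$ and attributed the gap with the minimax rate to their analysis. We prove that the gap belongs to the estimator: its worst-case risk is of order exactly $n^{-s/d}$ for $d>2s$, and $\sqrt{\log n/n}$ for $d=2s$. For $d>2s$, we also construct a single pair of measures on which their estimator has risk $n^{-s/d}$ up to logarithms. Last, still for $d>2s$ and with the strong convexity parameter held fixed, we consider data-driven enlargements of the ball. None improves on $n^{-s/d}$ when $s\in\{3,4\}$, and none reaches the minimax exponent when $s\ge5$ and $d>2(s-2)^2$.

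## 1. Introduction

Optimal transport (OT) compares two distributions through the cheapest map that sends one onto the other. Unbalanced optimal transport (UOT) also allows mass to be created or destroyed, at a price set by an entropy function (Liero et al., 2018). For the quadratic cost, both problems reduce to minimizing a convex functional of one potential, the *semi-dual*. A natural estimator from $n$ samples therefore minimizes the empirical semi-dual over a search space that contains the true potential.

For potentials with $s$ bounded derivatives and $d\ge3$, the minimax rate for the squared $L^2$ error of the map is, up to logarithms,
$$r_n^\star=n^{-\frac{2s-2}{2s-4+d}}.$$
This is due to Hütter & Rigollet (2021) in the balanced case and to Ponnoprat et al. (2026) for KL penalties. Their estimators discard high frequencies, through a wavelet truncation or a kernel. When $d<2s$ no truncation is needed in the balanced case, by Theorem 2 of Divol et al. (2025).

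When $d>2s$, the known guarantee without truncation is $n^{-s/d}$ (Vacher & Vialard, 2023, Corollary 3.4; up to logarithms, Divol et al., 2025, Theorem 1). For $s\ge3$ this is polynomially slower than $r_n^\star$. Vacher and Vialard ascribe the difference to their proof, which works in an unbiased setting, and leave the question open. Minimax lower bounds cannot settle it, since other estimators do reach $r_n^\star$.

This article proves lower bounds for the estimator itself. We determine its worst-case risk for all integers $s\ge3$ and $d\ge2s$. We then show that for $d>2s$ the exponent $s/d$ is attained by one fixed pair of measures, with the search space used by Vacher and Vialard. Finally we exhibit a second obstruction, caused by the interplay between the convexity and smoothness constraints, which persists however large the smoothness radius is. To our knowledge, these are the first proofs that semi-dual minimization over a smoothness ball is polynomially suboptimal.

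The closest results concern regression. Birgé & Massart (1993) showed that empirical minimizers can be suboptimal on classes of large entropy. Building on Chatterjee (2014), Kur et al. (2020; 2024) proved this for convexity constraints by comparing the empirical process around two nearby functions, a principle that we also follow. Cheng & Zhang (2026) obtain slow rates for convex least squares at a fixed function. They also report results of Wang (their reference 22): a worst-case rate $\sqrt{\log n/n}$ for convex regression in dimension four, and slow rates at fixed functions in Lipschitz regression. Placing different frequencies on disjoint regions, as we do in Theorem 3.2, already appears in those works. In our problem the loss bears on the gradient, one sample enters through a Legendre transform, and convexity and smoothness constraints act together.

**Assumptions and notations** Throughout, $s\ge3$ and $d\ge2s$ are integers, $\Omega=[0,1]^d$ and $q(x)=|x|^2/2$. We write $z^*$ for the Legendre transform, $T_\#$ for the pushforward and $\langle f,\mu\rangle=\int f\,d\mu$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $|\cdot|_*$ is an *arbitrary* fixed norm on symmetric $s$-tensors. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on $\Omega$. Cubes are parallel to the axes, and $|U|$ is the volume of $U$. We set
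$$\ell=n^{-1/d},\qquad r_n=\begin{cases}n^{-s/d}&\text{if } d>2s,\\ \sqrt{\log n/n}&\text{if } d=2s,\end{cases}$$
and always take $n$ large. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$.

## 2. The Semi-dual Estimator

### 2.1. Model and search spaces

Let $\psi=\phi^*$ be the conjugate of the entropy function. The semi-dual is the convex functional
$$J_{\mu,\nu}(z)=\langle\psi(z-q),\mu\rangle+\langle\psi(z^*-q),\nu\rangle$$
(Vacher & Vialard, 2023, Proposition 2.3).

**Assumption 2.1.** The function $\psi$ is $C^\infty$ on $\mathbb R$ and $\psi'>0$. Either $\psi(t)=t$, in which case we set $\iota=0$, or $\psi''>0$, in which case we set $\iota=1$.

This assumption is in force everywhere. The first case is balanced OT, and the second includes the KL penalty $\psi(t)=e^t-1$. A constant is called *universal* if it depends only on $d,s,\psi$ and $|\cdot|_*$.

The source $\mu$ is the Lebesgue measure on $\Omega$. Given a strongly convex $z_0\in C^2(\mathbb R^d)$, we define the target $\nu$ by
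$$\psi'(z_0^*-q)\,\nu=(\nabla z_0)_\#\big(\psi'(z_0-q)\,\mu\big).\tag{1}$$
This is the first-order condition for $z_0$ to minimize $J=J_{\mu,\nu}$. The mass of $\nu$ is known. From independent samples $X_i\sim\mu$ and $Y_i\sim\nu/\nu(\mathbb R^d)$ we form
$$\hat\mu=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad\hat\nu=\frac{\nu(\mathbb R^d)}n\sum_{i=1}^n\delta_{Y_i},\qquad \hat J=J_{\hat\mu,\hat\nu}.$$

**Definition 2.2** (Search spaces)**.** Let $\lambda>0$, $\underline b\in\mathbb R$, and let $b,L:\mathbb R_+\to\mathbb R_+$ be nondecreasing. The search space $\mathcal C=\mathcal C(\lambda,\underline b,b,L)$ consists of the $\lambda$-strongly convex $z\in W^{s,\infty}_{\rm loc}(\mathbb R^d)$ such that
$$z\ge\underline b,\qquad|z(x)|\le b(|x|),\qquad|\nabla^sz(x)|_*\le L(|x|)\quad\text{a.e.}$$
We use two instances.

- The *ball* $\mathcal C_L$ has a constant radius $L$, with $\underline b=-2$ and $b(r)=2+r^2$.
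- The *oracle space* $\mathcal C[z_0]$ has $\lambda=\min_\Omega\lambda_{\min}(\nabla^2z_0)$, $\underline b=\min z_0$, $b(r)=\sup_{|x|\le r}|z_0|$ and $L(r)=\sup_{|x|\le r}|\nabla^sz_0|_*$.

The oracle space is the one constructed in the proof of Corollary 3.4 of Vacher & Vialard (2023), with $s=k+2$ and with $z_0$ itself as the extension of the potential to $\mathbb R^d$.

We denote by $\hat z$ any measurable minimizer of $\hat J$ over the search space. The error of the transport map is
$$\mathcal E(z)=\|\nabla z-\nabla z_0\|_2^2 .$$

### 2.2. Stability estimates

Vacher and Vialard measure the error by
$$d^\lambda_\phi(z,z_0)^2=\frac\lambda2\|\nabla(z^*-z_0^*)\|^2_{L^2(\psi'(z_0^*-q)\nu)}+\frac I2\Big(\|z-z_0\|_{L^2(\mu)}^2+\|z^*-z_0^*\|^2_{L^2(\nu)}\Big).$$
Here $I$ is the infimum of $\psi''$ on a compact interval containing all the arguments of $\psi$ that occur in $J$ on $\mathcal C$. For $z,z_0\in\mathcal C$,
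$$\mathcal E(z)+\iota\|z-z_0\|_2^2\lesssim d_\phi^\lambda(z,z_0)^2\le J(z)-J(z_0).\tag{2}$$
The second inequality is their Proposition 2.4, and the first is checked in Lemma 6.4. On a fixed search space, a lower bound on $\mathcal E$ is therefore also a lower bound on their loss.

We need an empirical counterpart of these estimates. Define two measures on $\Omega$:
$$N=\psi'(z_0-q)\,\hat\mu-(\nabla z_0^*)_\#\big(\psi'(z_0^*-q)\,\hat\nu\big),\qquad\Pi=\hat\mu+(\nabla z_0^*)_\#\hat\nu .$$
By (1), the *noise* $N$ is centered.

**Lemma 2.3.** *Let $z=z_0+f$ and $z-H$ be $C^1$ and $\lambda$-strongly convex. Then*
$$\hat J(z)-\hat J(z_0)\ge\langle f,N\rangle,\tag{3}$$
$$\hat J(z-H)-\hat J(z)\le-\langle H,N\rangle+C\int\big(\iota|f||H|+H^2+|\nabla H|^2+|\nabla f|^2\big)\,d\Pi,\tag{4}$$
*where $C$ depends only on $d,\lambda,\psi$ and a bound on the $C^1(\Omega)$ norms of $z_0,f,H$.*

All proofs are gathered in Section 6.

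## 3. Statistical Rates

Our first result gives the worst-case risk over a ball.

**Theorem 3.1.** *Fix $\lambda\in(0,1)$ and $L>0$, and let $\hat z$ minimize $\hat J$ over $\mathcal C_L$. Then*
$$\sup_{z_0\in\mathcal C_L}\mathbb E\,\mathcal E(\hat z)\asymp\sup_{z_0\in\mathcal C_L}\mathbb E\,d_\phi^\lambda(\hat z,z_0)^2\asymp r_n .$$
*Moreover, there is $c>0$ such that for each large $n$ some $z_0\in\mathcal C_L$, with $z_0-q+1\in C_c^\infty((0,1)^d)$, has the following property. With probability at least $0.9$, every $z\in\mathcal C_L$ with $\hat J(z)\le\min_{\mathcal C_L}\hat J+cr_n$ satisfies $\mathcal E(z)\ge cr_n$.*

The hard instances are regular. Both measures live on $\Omega$, and their densities are constant near the boundary, bounded below and bounded in $C^{s-2}$, uniformly in $n$. In the KL case, the kernel estimator of Ponnoprat et al. (2026, Theorem 4) thus has risk $O(r_n^\star)$ on these same instances. The ratio $r_n/r_n^\star$ is a positive power of $n$ for $d>2s$, and equals $\sqrt{\log n}$ for $d=2s$. For example, with $s=10$ and $d=100$ the two exponents are $0.1$ and about $0.155$.

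In the critical dimension, Corollary 3.4 of Vacher & Vialard (2023) states the rate $n^{-1/2}$, while its proof gives $n^{-1/2}\log n$. Theorem 3.1 shows that the uniform rate over a ball lies strictly between the two.

That corollary concerns a fixed pair of measures, whereas the instance above varies with $n$. The next result addresses the fixed setting.

**Theorem 3.2** (A fixed pair)**.** *Let $d>2s$. There is a strongly convex $z_0\in C^s(\mathbb R^d)$ such that $\mu$ and $\nu$ are supported on $\Omega$ with positive $C^{s-2}$ densities, and such that the minimizer $\hat z$ of $\hat J$ over $\mathcal C[z_0]$ satisfies, for all large $n$,*
$$\frac{n^{-s/d}}{(\log n)^{4d+2}}\lesssim\mathbb E\,\mathcal E(\hat z)\lesssim\mathbb E\,d_\phi^\lambda(\hat z,z_0)^2\lesssim n^{-s/d}.$$

Hence no analysis of this estimator can improve the exponent $(k+2)/d$ when $d>2(k+2)$.

Both theorems come from one mechanism. A potential can lower $\hat J$ by about $r_n$ if it spends its allowance of $s$-th derivative on fitting the sample. Suppose that $z_0$ has already spent this allowance on oscillations of period $h$. Erasing them costs only $h^{2s-2}$. When this cost is a small multiple of $r_n$, a potential that keeps the oscillations cannot be a minimizer.

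To state this precisely, fix $\varepsilon>0$ and a profile $w\in C_c^\infty((0,1)^d)$. For a cube $U\subset\Omega$ of side $\rho$, let $Q$ be the concentric cube of side $(1-\varepsilon)\rho$. When $Q$ is tiled by cubes $x_i+[0,h]^d$, set
$$u_{U,h}(x)=h^s\sum_iw\Big(\frac{x-x_i}h\Big).$$

**Proposition 3.3.** *There are universal $\varepsilon\in(0,\frac1{2d})$ and $w$, with $\max|\nabla^sw|_*=1$, such that every search space $\mathcal C$ with $\lambda<1$ admits constants $\theta,c_*,n_0>0$ with the following property.*

*Let $n\ge n_0$, $h_n=(\theta r_n)^{1/(2s-2)}$, $h\in[h_n/4,h_n]$ and $a,\rho,\sigma\ge(\log n)^{-3}$. Let $z_0\in\mathcal C$ satisfy $\|z_0-q+1\|_{C^1(\Omega)}\le1$, and assume that on a cube $U\subset\Omega$ of side $\rho$:*

1. *$z_0=q-1+a\,u_{U,h}$;*
2. *$a/2\le L(|x|)\le(1+\varepsilon)a$;*
3. *$\max\{\underline b,-b(|x|)\}+\sigma\le z_0(x)\le b(|x|)-\sigma$.*

*Put $\delta=c_*a^2|U|^2r_n$. With probability at least $0.9$, every $z\in\mathcal C$ with $\hat J(z)\le\min_{\mathcal C}\hat J+\delta$ satisfies $\mathcal E(z)>\delta$.*

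The profile $w$ nearly maximizes $\int|\nabla^sw|^2$ under the constraint $|\nabla^sw|_*\le1$. Near such a function, closeness of gradients forces closeness of $s$-th derivatives. This device is familiar from the Baire category approach to differential inclusions (Kirchheim, 2003), and it lets us treat every tensor norm at once.

## 4. Enlarging the Radius

The potentials of Section 3 nearly exhaust the radius, which suggests searching in a larger ball. We now show that a second obstruction remains when the strong convexity constraint is active. To fit the sample, the estimator needs spare curvature. It obtains it by adding curvature throughout the domain, and this biases the map.

**Theorem 4.1.** *Let $d>2s$ and fix $\lambda\in(0,1]$. There is $c>0$ such that the following holds for all large $n$.*

*(a) Let $s\ge4$ and $z_0=\lambda q$. With probability at least $0.9$, simultaneously for all $L\ge1$, every minimizer $\hat z$ of $\hat J$ over $\mathcal C_L$ satisfies*
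$$\mathcal E(\hat z)\ge c\min\{L^2n^{-(2s-4)/d},\,n^{-4/d}\}.$$

*(b) Let $s=3$. There is a $C^\infty$ potential $z_0\in\mathcal C_1$, depending on $n$, for which the same statement holds with the bound $\mathcal E(\hat z)\ge c\,n^{-3/d}$.*

**Corollary 4.2.** *Let $d>2s$ and fix $\lambda\in(0,1]$. Let $R_n$ be the infimum of $\sup_{z_0\in\mathcal C_1}\mathbb E\,\mathcal E(\hat z)$ over all estimators that minimize $\hat J$ on $\mathcal C_{\hat L}$, where $\hat L\ge1$ is any function of the data. Then*
$$R_n\asymp n^{-s/d}\ \text{ if } s\in\{3,4\},\qquad R_n\gtrsim n^{-(2s-4)/d}\ \text{ if } s\ge5 .$$
*The last bound is polynomially larger than $r_n^\star$ when $d>2(s-2)^2$.*

**The identity map** Take $s=4$, $d\ge9$, $\lambda=1$ and a fixed $L\ge1$. In part (a), both measures are then uniform on $\Omega$ and the optimal map is the identity. The risk at this single pair is of order exactly $n^{-4/d}$, which is the worst-case order over the whole ball.

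## 5. Conclusion

For integers $s\ge3$ and $d\ge2s$, we determined the worst-case risk of semi-dual minimization over a smoothness ball, in the balanced and unbalanced cases. It always exceeds the rate $r_n^\star$, so the estimator must change for that rate to be reached. Our results do not exclude unbiased search spaces of another shape. They also leave open what happens when the radius is enlarged and the strong convexity parameter is lowered at the same time, and the exact order of $R_n$ for $s\ge5$.

## References

Ajtai, M., Komlós, J., and Tusnády, G. On optimal matchings. *Combinatorica*, 1984.

Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 1993.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.

Chatterjee, S. A new perspective on least squares under convex constraint. *The Annals of Statistics*, 2014.

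Cheng, Z. and Zhang, Z. On the risk of convex least squares at a fixed strongly convex function. arXiv:2612.45956, 2026.

Divol, V., Niles-Weed, J., and Pooladian, A.-A. Optimal transport map estimation in general function spaces. *The Annals of Statistics*, 2025. Theorem numbers refer to arXiv:2212.03722.

Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

Gao, F. and Wellner, J. A. Entropy of convex functions on $\mathbb R^d$. *Constructive Approximation*, 2017.

Hütter, J.-C. and Rigollet, P. Minimax estimation of smooth optimal transport maps. *The Annals of Statistics*, 2021.

Kirchheim, B. *Rigidity and Geometry of Microstructures*. Habilitation thesis, Leipzig, 2003.

Kur, G., Rakhlin, A., and Guntuboyina, A. On suboptimality of least squares with application to estimation of convex bodies. In *COLT*, 2020.

Kur, G., Gao, F., Guntuboyina, A., and Sen, B. Convex regression in multidimensions: suboptimality of least squares estimators. *The Annals of Statistics*, 2024.

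Liero, M., Mielke, A., and Savaré, G. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Inventiones Mathematicae*, 2018.

Ponnoprat, D., Isobe, N., and Imaizumi, M. Minimax optimal estimation of transport-growth pairs in unbalanced optimal transport. arXiv:2605.08705, 2026.

Vacher, A. and Vialard, F.-X. Semi-dual unbalanced quadratic optimal transport: fast statistical rates and convergent algorithm. In *ICML*, 2023.

## 6. Proofs

### 6.1. Lemma 2.3

*Proof.* Fix $x\in\Omega$ and set $y=\nabla z_0(x)$, $\alpha=(z_0-q)(x)$ and $\alpha^*=(z_0^*-q)(y)$. Since $z^*(y)\ge x\cdot y-z(x)=z_0^*(y)-f(x)$, we have
$$(z^*-q)(y)\ge\alpha^*-f(x).$$
As $\psi$ is convex and increasing, (3) follows by summing over the samples.

Next, bound $z-H$ from below by its tangent paraboloid of curvature $\lambda$ at $x$. This gives
$$((z-H)^*-q)(y)\le\alpha^*-f(x)+\Xi(x),\qquad\Xi=H+\frac{|\nabla f-\nabla H|^2}{2\lambda}.$$
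For $t_1,t_2,t_3$ in a bounded set,
$$\psi(t_1+t_2+t_3)-\psi(t_1+t_2)\le\psi'(t_1)t_3+C\iota|t_3|(|t_2|+|t_3|).$$
Apply this to $(\alpha,f,-H)$ at the points $x=X_i$, and to $(\alpha^*,-f,\Xi)$ at the points $x=\nabla z_0^*(Y_i)$. The terms $-\psi'(\alpha)H$ and $\psi'(\alpha^*)H$ add up to $-\langle H,N\rangle$. The others are bounded by the integrand in (4). □

### 6.2. Estimates on the noise

By (1), the measure $(\nabla z_0^*)_\#\nu$ has density $\psi'(\alpha)/\psi'(\alpha^*)$ on $\Omega$. Hence $N=N_1-N_2$, where $N_1$ and $N_2$ are independent and each has the form
$$\frac1n\sum_{i=1}^n\Big(\omega(\xi_i)\delta_{\xi_i}-\mathbb E[\omega(\xi_i)\delta_{\xi_i}]\Big).$$
Here the $\xi_i$ are i.i.d. with a density $\asymp1$ on $\Omega$, and $\omega\asymp1$. These constants depend only on $d,\psi$ and a bound on $\|z_0\|_{C^1(\Omega)}$. In particular they are universal under the hypotheses of Proposition 3.3.

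**Lemma 6.1.** *For a cube $U\subset\Omega$, let $\mathcal F(U,A,B)$ be the set of $F\in W^{s,\infty}(\mathbb R^d)$ supported in $U$ with $|\nabla^sF|\le A$ and $\int|\nabla^sF|^2\le B^2|U|$. For all $\kappa\in(0,1]$,*
$$\mathbb E\sup_{F\in\mathcal F(U,A,B)}|\langle F,N\rangle|\lesssim|U|\,r_n\big(\kappa A+\kappa^{-d/2}B\big).$$

*Proof.* Let $K$ be a Schwartz function whose Fourier transform equals $1$ near the origin and vanishes outside the unit ball. Set $r=\kappa\ell$ and $K_r=r^{-d}K(\cdot/r)$. Let $N_U$ be the restriction of $N$ to $U$. Its total variation has mean $\lesssim|U|$, and its Fourier transform satisfies $\mathbb E|\widehat{N_U}(\xi)|^2\lesssim|U|/n$.

The moments of $K$ of positive order vanish, so Taylor's formula gives $|F-F*K_r|\lesssim Ar^s\le\kappa Ar_n$. This yields the first term. For the second,
$$|\langle F*K_r,N_U\rangle|^2\lesssim\|F\|_{H^s}^2\int_{|\xi|\le1/r}\frac{|\widehat{N_U}(\xi)|^2}{(1+|\xi|^2)^s}\,d\xi .$$
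Poincaré's inequality gives $\|F\|^2_{H^s}\lesssim B^2|U|$. The integral of $(1+|\xi|^2)^{-s}$ over $|\xi|\le1/r$ is $\lesssim r^{2s-d}$ if $d>2s$, and $\lesssim\log(2/r)$ if $d=2s$. In both cases it is $\lesssim\kappa^{-d}nr_n^2$. □

The next lemma is a converse. Its stopping rule, which matters only for $d=2s$, follows Ajtai et al. (1984). Set $\tau=\ell$ if $d>2s$ and $\tau=\ell^{7/8}$ if $d=2s$.

**Lemma 6.2.** *There is $c_0>0$ with the following property. Let $Q\subset\Omega$ be a cube of side at least $(\log n)^{-4}$. With probability $1-o(1)$, there is a smooth $g$, compactly supported in the interior of $Q$, such that*
$$|\nabla^sg|_*\le1,\qquad|\nabla^ig|\lesssim\tau^{s-i}\ \ (0\le i<s),\qquad\langle g,N\rangle\ge c_0|Q|r_n .$$

*Proof.* Let $t_1>\dots>t_m$ be the side lengths of the dyadic subdivisions of $Q$ that lie in $[\ell,2\tau)$. Then $m=1$ if $d>2s$, and $m\asymp\log n$ if $d=2s$.

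Fix a nonzero $\beta\in C_c^\infty((0,1)^d)$. For a cube $P=x_P+[0,t_j]^d$ of generation $j$, put $\beta_P=\beta((\cdot-x_P)/t_j)$ and $Z_P=\langle\beta_P,N\rangle$. We have $\mathbb EZ_P^2\asymp|P|/n$ and, since $n|P|\ge1$, $\mathbb EZ_P^4\lesssim(|P|/n)^2$. By Hölder's inequality, $\mathbb E|Z_P|\gtrsim(|P|/n)^{1/2}$.

Let $\Lambda$ be a large constant and $g_0=0$. Call a cube $P$ of generation $j$ *active* if $\sup_P|\nabla^sg_{j-1}|\le\Lambda\sqrt m$, and set
$$g_j=g_{j-1}+t_j^s\sum_{P\text{ active}}\operatorname{sign}(Z_P)\,\beta_P .$$
By induction, $|\nabla^sg_j|\le\Lambda\sqrt m+C$, where $C$ does not depend on $\Lambda$.

We have $|\nabla^{s+1}g_{j-1}|\lesssim\sum_{i<j}t_i^{-1}\lesssim t_j^{-1}$, so $\nabla^sg_{j-1}$ oscillates by at most $C$ on each cube of generation $j$. Since $\nabla^s\beta_P$ has mean zero on $P$, expanding the square gives
$$\int|\nabla^sg_j|^2\le\int|\nabla^sg_{j-1}|^2+C|Q|.$$
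These integrals are therefore at most $Cm|Q|$. On an inactive cube, $|\nabla^sg_{j-1}|\ge\Lambda\sqrt m/2$ everywhere. So in each generation the proportion of inactive cubes is at most $C/\Lambda^2$, for every sample. Applying Cauchy–Schwarz to the sum over inactive cubes, we obtain
$$\mathbb E\sum_{P\text{ active}}|Z_P|\ge\Big(c-\frac C\Lambda\Big)\frac{|Q|}{t_j^d}\Big(\frac{t_j^d}n\Big)^{1/2}.$$
Fix $\Lambda$ so that the bracket is positive, and let $g=g_m/(C'\sqrt m)$ with $C'$ large. Then $g$ satisfies the derivative bounds, and
$$\mathbb E\langle g,N\rangle\gtrsim\frac{|Q|}{\sqrt{mn}}\sum_{j=1}^mt_j^{s-d/2}\gtrsim|Q|r_n .$$

Let $G$ be the supremum of $\langle g,N\rangle$ over all smooth $g$ with the stated support and derivative bounds. We have shown that $\mathbb EG\gtrsim|Q|r_n$. Changing one observation changes $G$ by $O(\tau^s/n)$. The Efron–Stein inequality gives $\operatorname{Var}G\lesssim\tau^{2s}/n=o(|Q|^2r_n^2)$, and Chebyshev's inequality concludes. □

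We call a quantity *negligible* if it is $O(n^{-\gamma})$ for some fixed $\gamma>0$. It remains so after multiplication by any power of $\log n$.

**Lemma 6.3.** *Consider functions $F\in W^{s,\infty}(\Omega)$ with $|\nabla^sF|\lesssim1$.*

*(a) If $\|\nabla F\|_2^2\lesssim r_n$, then $\|\nabla^iF\|_\infty$ is negligible for $1\le i<s$.*

*(b) With probability $1-o(1)$, for all such $F$ and $i\in\{0,1\}$,*
$$\int|\nabla^iF|^2\,d\Pi\lesssim\|\nabla^iF\|_2^2+\ell^{1/2}r_n .$$

*Proof.* Let $P$ be a cube of side $t$. Taylor's formula and the equivalence of norms on polynomials give, for $0\le i<j$,
$$t^i\sup_P|\nabla^iG|\lesssim\Big(\frac1{|P|}\int_P|G|^2\Big)^{1/2}+t^j\sup_P|\nabla^jG|.\tag{5}$$

For (a), take $G=\nabla F$, $j=s-1$ and $t^{s-1+d/2}=r_n^{1/2}$. We get $\|\nabla^iF\|_\infty\lesssim t^{s-i}\le t$.

For (b), tile $\Omega$ by cubes of side $t\asymp\ell^{7/8}$. Since $nt^d\asymp n^{1/8}$, Bernstein's inequality and a union bound give $\Pi(P)\lesssim|P|$ for all of them, with probability $1-o(1)$. Apply (5) to $G=F$ with $j=s$, and to $G=\nabla F$ with $j=s-1$, and sum over the cubes. The remainder is $\lesssim t^{2s-2}\lesssim\ell^{s+1/2}$, because $s\ge3$. □

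**Lemma 6.4.** *For every search space $\mathcal C$, uniformly in $z_0\in\mathcal C$, the first inequality in (2) holds and*
$$\mathbb E\sup_{z\in\mathcal C}|\hat J(z)-J(z)|\lesssim r_n .$$
*Consequently $\mathbb E\,\mathcal E(\hat z)\lesssim\mathbb E\,d_\phi^\lambda(\hat z,z_0)^2\lesssim r_n$.*

*Proof.* By (5), $\mathcal C$ is bounded in $W^{s,\infty}$ on every ball. Strong convexity gives $\lambda|\nabla z^*(y)|\le|y-\nabla z(0)|$. Differentiating $\nabla^2z^*=(\nabla^2z)^{-1}\circ\nabla z^*$ repeatedly, we see that the conjugates are also bounded in $W^{s,\infty}$ on every ball. For $x\in\Omega$ and $y=\nabla z_0(x)$,
$$|\nabla z(x)-\nabla z_0(x)|=|\nabla z(x)-\nabla z(\nabla z^*(y))|\lesssim|\nabla z_0^*(y)-\nabla z^*(y)|.$$
Together with (1), and with $I>0$ when $\iota=1$, this proves the first inequality in (2).

The measure $\nu$ has bounded density, mass $\asymp1$ and support in a fixed ball. The proof of Lemma 6.1 therefore applies to $\hat\mu-\mu$ and $\hat\nu-\nu$ on a fixed large cube. Apply it with $\kappa=1$ to the functions $\psi(z-q)$ and $\psi(z^*-q)$, multiplied by a fixed cutoff equal to $1$ on both supports. This gives the uniform bound.

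The last claim follows from (2) and $J(\hat z)-J(z_0)\le2\sup_{\mathcal C}|\hat J-J|$. □

### 6.3. Proposition 3.3

*Proof.* The constants are chosen in the order $\varepsilon,w,\theta,c_*,n_0$, with $\theta,c_*\le1$. Write $u=a\,u_{U,h}$ and $\Gamma=a|U|r_n$. Hypothesis 2 gives $a\lesssim1$, so $\delta\lesssim c_*\Gamma\lesssim r_n$.

**The profile** Define the universal constant
$$M=\sup\Big\{\int|\nabla^sv|^2:\ v\in C_c^\infty((0,1)^d),\ |\nabla^sv|_*\le1\Big\}\in(0,\infty).$$
By mollification and scaling, every $W\in W^{s,\infty}$ compactly supported in the interior of $U$ satisfies
$$\int|\nabla^sW|^2\le M|U|\operatorname{ess\,sup}|\nabla^sW|_*^2 .\tag{6}$$
Given $\varepsilon$, choose $w$ with $\max|\nabla^sw|_*=1$ and $\int|\nabla^sw|^2\ge(1-\varepsilon)M$. Then
$$\int|\nabla^su|^2\ge(1-\varepsilon)^{d+1}Ma^2|U|.\tag{7}$$

**The good event** Let $c_1=c_0/4$, and let $C_1$ be a universal constant, independent of $\varepsilon$, specified in Step 1. Consider the following events.

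- (E1) There is a smooth $g$ supported in $Q$ with $|\nabla^sg|_*\le a/2$, $|\nabla^ig|\lesssim\tau^{s-i}$ for $i<s$, and $\langle g,N\rangle\ge c_1\Gamma$.
- (E2) $|\langle F,N\rangle|\le c_1\Gamma/8$ for all $F\in\mathcal F(U,C_1a,C_1\sqrt\varepsilon\,a)$.
- (E3) $\sup_{\mathcal C}|\hat J-J|\le Cr_n$.
- (E4) $|\langle u,N\rangle|\le c_1\Gamma/8$, and the conclusion of Lemma 6.3(b) holds.

Since $|Q|\ge|U|/2$, Lemma 6.2 shows that (E1) has probability $1-o(1)$. So does (E4), because $\operatorname{Var}\langle u,N\rangle\lesssim h^{2s}/n=o(\Gamma^2)$. By Lemma 6.1 with $\kappa=\varepsilon^{1/(2d)}$, the supremum in (E2) has mean at most a universal multiple of $\varepsilon^{1/(2d)}\Gamma$. We fix a universal $\varepsilon$ so that (E2) has probability at least $0.98$. By Lemma 6.4, the same holds for (E3) when $C$ is large.

We work on the intersection of these events, which has probability at least $0.9$. Suppose that some $z=z_0+f\in\mathcal C$ satisfies
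$$\hat J(z)\le\min_{\mathcal C}\hat J+\delta\qquad\text{and}\qquad\|\nabla f\|_2^2\le\delta .$$
We derive a contradiction.

**Step 1: $z$ gains little from the noise in $U$** Let $\bar f$ be the mean of $f$ on $U$. Take a smooth cutoff $0\le\zeta\le1$, compactly supported in the interior of $U$, equal to $1$ on $Q$, with $|\nabla^i\zeta|\lesssim(\varepsilon\rho)^{-i}$. Set $F=\zeta(f-\bar f)$.

By Lemma 6.3(a), the derivatives of $f-\bar f$ of order $0,\dots,s-1$ are uniformly negligible on $U$. The Leibniz rule and Poincaré's inequality on $U$ give
$$\nabla^sF=\zeta\nabla^sf+\text{negligible},\qquad\|F\|_2^2+\|\nabla F\|_2^2\lesssim\delta .\tag{8}$$
On $U$ we have $\nabla^sz_0=\nabla^su$, and $\zeta=1$ on the support of $u$. Hence $\nabla^s(F+u)=\zeta\nabla^sz+\text{negligible}$, and hypothesis 2 yields
$$|\nabla^s(F+u)|_*\le(1+2\varepsilon)a .\tag{9}$$
Integrating by parts, and using $\nabla F=\nabla f$ on $Q$,
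$$\Big|\int\nabla^sF\cdot\nabla^su\Big|=\Big|\int\nabla f\cdot\nabla\Delta^{s-1}u\Big|\lesssim\delta^{1/2}\,a\,h^{1-s}|U|^{1/2}\lesssim(c_*/\theta)^{1/2}a^2|U| .$$
We require $c_*/\theta$ to be so small that this is at most $\varepsilon a^2|U|$. Then (6), (7) and (9) give
$$\begin{aligned}\int|\nabla^sF|^2&=\int|\nabla^s(F+u)|^2-\int|\nabla^su|^2-2\int\nabla^sF\cdot\nabla^su\\&\le\Big(\big[(1+2\varepsilon)^2-(1-\varepsilon)^{d+1}\big]M+2\varepsilon\Big)a^2|U| .\end{aligned}$$
Also $|\nabla^sF|_*\le3a$ by (9). Thus $F\in\mathcal F(U,C_1a,C_1\sqrt\varepsilon\,a)$ for a universal $C_1$ that does not depend on $\varepsilon$. Setting $H=F+u+g$, we deduce from (E1), (E2) and (E4) that
$$\langle H,N\rangle\ge\tfrac34c_1\Gamma .\tag{10}$$

**Step 2: a feasible competitor** Let $\eta=e^{-\sqrt{\log n}}$. For large $n$, the products $\eta a$ and $\eta\sigma$ exceed any given negligible quantity, while $\eta r_n=o(\Gamma)$. Define
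$$z'=(1-\eta)(z-H)+\eta z_0 .$$
We claim that $z'\in\mathcal C$. All the functions involved are $C^2$, so every constraint is pointwise. Outside $U$ we have $H=0$, and the constraints hold by convexity. On $U$,
$$z-H=q-1+\bar f+(1-\zeta)(f-\bar f)-g .$$

*Strong convexity.* The Hessian of this expression is the identity up to a negligible term. As $\lambda<1$, both $z-H$ and $z'$ are $\lambda$-strongly convex on $\mathbb R^d$.

*Bounds on the values.* By hypothesis 3, $(1-\eta)z+\eta z_0$ satisfies them on $U$ with margin $\eta\sigma$, and $\|H\|_\infty$ is negligible.

*Bound on the $s$-th derivative.* On $Q$ we have $|\nabla^s(z-H)|_*=|\nabla^sg|_*\le a/2\le L(|x|)$, and convexity of the norm applies. On $U\setminus Q$ we have $\nabla^sz_0=0$ and $g=0$, so
$$|\nabla^sz'|_*\le(1-\eta)(1-\zeta)|\nabla^sz|_*+\text{negligible}\le L(|x|),$$
because $\eta L(|x|)\ge\eta a/2$. This proves the claim.

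**Step 3: the competitor is better** We bound the remainder in (4). Note that $\|\nabla u\|_2^2\lesssim a^2h^{2s-2}|U|\lesssim\theta\Gamma$. The quantities $\|u\|_\infty^2$ and $\|g\|_{C^1}^2$ are negligible multiples of $r_n$. By (8) and Lemma 6.3(b), there is a negligible $e_n$ such that
$$\int H^2\,d\Pi\lesssim\delta+e_nr_n,\qquad\int\big(|\nabla H|^2+|\nabla f|^2\big)\,d\Pi\lesssim\delta+\theta\Gamma+e_nr_n .$$
By (2) and (E3), $\iota\|f\|_2^2\lesssim J(z)-J(z_0)\lesssim r_n$, and hence $\iota\int f^2\,d\Pi\lesssim r_n$. Cauchy–Schwarz gives
$$\iota\int|f||H|\,d\Pi\lesssim(r_n\delta)^{1/2}+e_n^{1/2}r_n=c_*^{1/2}\Gamma+o(\Gamma).$$
The remainder in (4) is therefore at most $C(\theta+c_*^{1/2})\Gamma+o(\Gamma)$, with $C$ independent of $\theta$ and $c_*$. Choose $\theta$, then $c_*$, so that it is at most $c_1\Gamma/4$ for large $n$. By (10),
$$\hat J(z-H)\le\hat J(z)-c_1\Gamma/2 .$$
Since $z_0$ minimizes $J$, (E3) gives $\hat J(z_0)-\hat J(z)\le2Cr_n$. By convexity of $\hat J$,
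$$\hat J(z')-\hat J(z)\le-(1-\eta)\,c_1\Gamma/2+2C\eta r_n\le-c_1\Gamma/4 .$$
For $c_*$ small this is less than $-\delta$, which contradicts the choice of $z$. □

### 6.4. Theorem 3.1

*Proof.* The upper bounds are in Lemma 6.4. For the lower bound take
$$U=\Omega,\qquad a=\frac L{1+\varepsilon},\qquad h=\frac{1-\varepsilon}{\lceil1/h_n\rceil},\qquad z_0=q-1+a\,u_{\Omega,h}.$$
Then $h\in[h_n/4,h_n]$ and $\|u_{\Omega,h}\|_{C^2}\lesssim h^{s-2}\to0$. For large $n$, $z_0$ belongs to $\mathcal C_L$ and the hypotheses of Proposition 3.3 hold with $\sigma=1/2$. Since $\delta\asymp r_n$, this proves the statement in probability. The lower bounds in expectation follow from it and from (2). □

### 6.5. Theorem 3.2

*Proof.* Let $U_j=[\frac1j,\frac1j+\frac1{2j^2}]^d$ and $a_j=1/j$. For large $j$, choose $h^{(j)}\in[2^{-j-1},2^{-j}]$ such that cubes of this side tile the inner cube of $U_j$. Set
$$u=\sum_{j\ge j_0}a_j\,u_{U_j,h^{(j)}},\qquad z_0=q-1+u .$$
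The terms have disjoint supports and $C^s$ norms $O(1/j)$, so $u\in C^s(\mathbb R^d)$. Take $j_0$ so large that $\|u\|_{C^1}\le1$ and $|\nabla^2u|\le1/2$.

The map $\nabla z_0$ is a $C^{s-1}$ diffeomorphism of $\mathbb R^d$ equal to the identity outside $\Omega$, so it maps $\Omega$ onto itself. By (1), the density of $\nu$ at $\nabla z_0(x)$ is
$$\frac{\psi'(u-1)}{\psi'(1-u-|\nabla u|^2/2)\,\det(\mathrm{Id}+\nabla^2u)}(x).$$
It is therefore positive and $C^{s-2}$ on $\Omega$.

We check the hypotheses of Proposition 3.3 on $U_j$, for large $j$, in the space $\mathcal C[z_0]$, which contains $z_0$.

- A nonzero compactly supported function is not convex, so $1/2\le\lambda<1$.
- Hypothesis 1 holds by construction.
- For $x\in U_j$, the centered ball of radius $|x|$ contains $U_{j+1}$ and misses every $U_i$ with $i<j$. Hence $a_j/2\le a_{j+1}\le L(|x|)\le a_j$, which is hypothesis 2.
- We have $z_0(0)=-1$ and $\nabla z_0(0)=0$, so $\underline b=-1$ and $b\ge1$. On $U_j$, $-1+j^{-2}\le-1+|x|^2/4\le z_0\le0$. This gives hypothesis 3 with $\sigma=j^{-2}$.

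Given $n$, choose $j$ with $h_n/2<2^{-j}\le h_n$. Then $j\asymp\log n$ and $h^{(j)}\in[h_n/4,h_n]$, and $a_j,\rho,\sigma$ exceed $(\log n)^{-3}$ for large $n$. The proposition gives
$$\mathbb E\,\mathcal E(\hat z)\ge0.9\,c_*\,j^{-2}(2j^2)^{-2d}\,r_n\gtrsim(\log n)^{-4d-2}\,n^{-s/d}.$$
The other inequalities are in Lemma 6.4. □

### 6.6. Theorem 4.1 and Corollary 4.2

We first need a bound on the noise that uses convexity alone, and so does not depend on $L$. The decomposition near the boundary is of the type used for the entropy of convex functions on polytopes (Gao & Wellner, 2017).

**Lemma 6.5.** *Tile $\Omega$ by cubes of side $h\ge\ell^{1/2}/2$. With probability at least $0.98$, every Lipschitz $F$ on $\Omega$ that is convex on each tile satisfies*
$$|\langle F,N\rangle|\lesssim\frac{\ell^2}h\|\nabla F\|_2+n^{-1/2}\|F\|_\infty .$$

*Proof.* For a box $B\subset\Omega$, let $Z_B$ be the supremum of $|\langle\mathbf 1_BG,N\rangle|$ over convex $G$ that are bounded by $1$ and $1$-Lipschitz once $B$ is rescaled to the unit cube. This class has sup-norm entropy $\lesssim t^{-d/2}$ at scale $t$ (Bronshtein, 1976).

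Treat $N_1$ and $N_2$ separately, and let $n_B$ be the number of sample points in $B$. As $d>4$, symmetrization and Dudley's entropy bound give an expected supremum $\lesssim\mathbb E[n_B^{1-2/d}]/n\lesssim(n|B|)^{1-2/d}/n$. Resampling one point changes $Z_B$ by $O(1/n)$, and only if the old or new point lies in $B$. So $\operatorname{Var}Z_B\lesssim|B|/n$ by Efron–Stein, and
$$(\mathbb EZ_B^2)^{1/2}\lesssim|B|\big((n|B|)^{-2/d}+(n|B|)^{-1/2}\big).\tag{11}$$

Cut $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images. Taking products and rescaling, we cut each tile $P$ into boxes $B$ whose concentric doubles $2B$ lie in $P$. With $v_B=|B|/|P|$, the sum $\sum_Bv_B^\gamma$ is finite for every $\gamma>0$.

Let $F_P$ be the mean of $F$ on $P$, and let $1/p=1/2-1/d$. The supremum and the rescaled Lipschitz constant of a convex function on $B$ are controlled by the mean of its absolute value on $2B$ (Evans & Gariepy, 1992, Section 6.3). For $F-F_P$, the Hölder and Sobolev–Poincaré inequalities bound this mean by
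$$C\,v_B^{-1/p}\,h\,|P|^{-1/2}\|\nabla F\|_{L^2(P)} .$$
Set $S_P=\sum_{B\subset P}v_B^{-1/p}Z_B$. The exponents $1-2/d-1/p$ and $1/2-1/p$ are positive, and $n|P|\ge1$. Hence (11) gives
$$(\mathbb ES_P^2)^{1/2}\lesssim|P|(n|P|)^{-2/d}=|P|\,\ell^2/h^2 .$$

On each tile write $F=(F-F_P)+(F_P-F_\Omega)+F_\Omega$, where $F_\Omega$ is the mean on $\Omega$. By Cauchy–Schwarz and Poincaré's inequality on $\Omega$,
$$|\langle F,N\rangle|\lesssim\|\nabla F\|_2\Big[h\Big(\sum_P\frac{S_P^2}{|P|}\Big)^{1/2}+\Big(\sum_P\frac{N(P)^2}{|P|}\Big)^{1/2}\Big]+\|F\|_\infty|N(\Omega)| .$$
The bracket has mean $\lesssim\ell^2/h+(\ell/h)^{d/2}\lesssim\ell^2/h$, since $d\ge6$ and $h^2\ge\ell/4$. Also $\mathbb E|N(\Omega)|\lesssim n^{-1/2}$. Markov's inequality concludes. □

*Proof of Theorem 4.1.* Let $\theta\in(0,1]$ be a small constant. All hidden constants below are independent of $L$ and $\theta$.

**The instances** In case (a), set
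$$h=1,\qquad t=\theta\min\{L\ell^{s-2},\ell^2\},\qquad e=0 .$$

In case (b), set $h=1/\lceil\ell^{-1/2}\rceil$ and $t=\theta\ell$. Let $q_h(x)=\sum_ip_h(x_i)$, where $p_h$ is the piecewise linear interpolant of $r\mapsto r^2/2$ on $h\mathbb Z$. Let $\tilde q_h$ be obtained by convolving $p_h$ with an even nonnegative mollifier of width $h'=\ell^{1/8}h$. Define
$$z_0=\lambda q+t\,\tilde q_h,\qquad e=t(q_h-\tilde q_h).$$
The function $\tilde q_h$ is convex and smooth, $\|\tilde q_h-q\|_{C^1(\mathbb R^d)}\lesssim h$, and $|\nabla^3z_0|\lesssim th/h'^2\lesssim\ell^{1/4}$. Thus $z_0\in\mathcal C_1$ for large $n$. The gradient of $e$ is $O(th)$ and vanishes at distance more than $h'$ from the grid hyperplanes, so $\|\nabla e\|_2=o(th)$.

In both cases, for all $L\ge1$,
$$t\le L\ell^{s-2},\qquad th^2\le\theta\ell^2,\qquad t\ell^2\ge\theta\ell^s\gg n^{-1/2},\tag{12}$$
where the last relation uses $d>2s$. The function $D=z_0-(\lambda+t)q$ satisfies $\|D\|_{C^1(\Omega)}\lesssim th$, and $D/t$ does not depend on $L$.

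We work on the event where Lemma 6.2 holds with $Q=\Omega$, Lemma 6.5 holds, and $|\langle D/t,N\rangle|+|\langle e,N\rangle|\le Cn^{-1/2}$. This event does not depend on $L$. For $C$ large, it has probability at least $0.9$.

**The competitor** Let $g$ be given by Lemma 6.2, and let $c_2\in(0,1]$ be a constant such that $c_2\ell^{2-s}|\nabla^2g|\le1$. Define
$$z_1=(\lambda+t)q-c_2\,t\,\ell^{2-s}g .$$
The added curvature $t$ compensates the Hessian of the last term, so $z_1$ is $\lambda$-strongly convex. By (12), $|\nabla^sz_1|_*\le L$. The bounds on the values hold because $\lambda+t\le2$ and the last term is $O(\ell^2)$. Hence $z_1\in\mathcal C_L$.

Apply (4) with $f=0$ and $H=z_0-z_1=D+c_2t\ell^{2-s}g$, whose $C^1(\Omega)$ norm is $\lesssim th$. By (12), for $\theta$ small and $n$ large,
$$\hat J(z_1)-\hat J(z_0)\le-c_0c_2\,t\ell^2+Cn^{-1/2}+Ct^2h^2\le-\tfrac12c_0c_2\,t\ell^2 .$$

**The minimizer** Let $\hat z=z_0+f$ minimize $\hat J$ over $\mathcal C_L$. By (3),
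$$\langle f,N\rangle\le\hat J(\hat z)-\hat J(z_0)\le\hat J(z_1)-\hat J(z_0)\le-\tfrac12c_0c_2\,t\ell^2 .$$
The function $F=f-e$ equals $\hat z-\lambda q$ in case (a), and $\hat z-\lambda q-tq_h$ in case (b). It is therefore convex on each tile of side $h$. Also $\|F\|_\infty\lesssim1$, by the bounds on the values in $\mathcal C_L$. Lemma 6.5 gives
$$t\ell^2\lesssim\frac{\ell^2}h\|\nabla F\|_2+n^{-1/2}.$$
By (12), $\|\nabla F\|_2\gtrsim th$. Since $\|\nabla e\|_2=o(th)$, we conclude that $\mathcal E(\hat z)\gtrsim t^2h^2$. This quantity equals $\theta^2\min\{L^2\ell^{2s-4},\ell^4\}$ in case (a), and is at least $\theta^2\ell^3/4$ in case (b). □

*Proof of Corollary 4.2.* The potentials of Theorem 4.1 belong to $\mathcal C_1$. Its event holds for all $L\ge1$ at once, so it applies to any $\hat L$, which gives the lower bounds. The choice $\hat L=1$ and Lemma 6.4 give $R_n\lesssim n^{-s/d}$. Finally, the inequality $\frac{2s-4}d<\frac{2s-2}{2s-4+d}$ is equivalent to $d>2(s-2)^2$. □
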